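# Non-asymptotic detection of log-concave location mixtures with unknown means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a known even density $\phi$, we test whether a real sample comes from a translate of $\phi$ or from a mixture of two translates. Laurent, Marteau and Maugis-Rabusseau obtained separation conditions for this problem in three cases: dense Gaussian, sparse Gaussian and sparse Laplace mixtures. We treat every even log-concave $\phi$, every sample size and every value of the parameters, with constants that do not depend on $\phi$. We first show that the squared Hellinger distance from an arbitrary location mixture to the null hypothesis is equivalent to an explicit integral $\Delta$. We then build one test, based on weighted log-spacings, which detects a two-component mixture with smaller weight $\varepsilon$ once $n\Delta$ exceeds a multiple of $1+\log\log_2(1/\varepsilon)$. This factor cannot be improved in general. The earlier separation conditions follow, with no logarithmic loss in the dense Gaussian case. We also obtain new detection boundaries, in particular for dense Laplace mixtures.

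## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $f$, and let $\phi$ be a known even density. We test $H_0: f\in\mathcal F_0$ against $H_1:f\in\mathcal F_1$, where
$$\mathcal F_0=\{\phi(\cdot-\mu):\mu\in\mathbb R\},$$
$$\mathcal F_1=\{(1-\varepsilon)\phi(\cdot-\mu_1)+\varepsilon\phi(\cdot-\mu_2):\ 0<\varepsilon\le\tfrac12,\ \mu_1\ne\mu_2\}.$$
We write $\tau=|\mu_2-\mu_1|$. We denote by $\mathcal M$ the set of all location mixtures $f(x)=\mathbb E\,\phi(x-\theta)$, where $\theta$ is any real random variable.

The likelihood ratio test for such problems has a large asymptotic literature; see [1]. When the null mean is known and equal to $\mu_1$, detection boundaries were found by Ingster [9] and by Donoho and Jin [7]. Cai and Wu [4] extended them to other densities through the Hellinger distance. For Gaussian data with a known null mean, effects of order $\log\log n$ are studied in [8, 10, 14].

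The closest work is that of Laurent, Marteau and Maugis-Rabusseau [12], who allow an unknown mean. Their test $\Psi_\alpha$ combines the differences $X_{(n-k+1)}-X_{(k)}$ over dyadic $k\le n/2$. They give an implicit sufficient condition for its power, valid for even $\phi$, and evaluate it in two regimes.

- *Dense regime.* For Gaussian $\phi$, $\tau\le M$ and $n$ large enough in terms of $M$ and $\alpha$, the test has power $1-\beta$ if $\varepsilon(1-\varepsilon)\tau^2\ge C(\alpha,\beta,M)\sqrt{\log\log(n)/n}$ [12, Theorem 3.2]. The lower bound is of order $n^{-1/2}$. It is reached by a variance test, or by choosing $k$ in terms of $M$.
- *Sparse regime.* For Gaussian and Laplace $\phi$, the test asymptotically reaches the boundaries of [7]; see [12, Theorems 4.1 and 4.2].

In this paper $\phi$ is any even log-concave density. It need not be smooth or have finite Fisher information. Put $h^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2$ and
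$$D(f)=\inf_{\mu}h^2\big(f,\phi(\cdot-\mu)\big).$$
No test detects $f$ when $nD(f)$ is small. Our main result is that a single level-$\alpha$ test has power $1-\beta$ at every $f\in\mathcal F_1$ such that
$$nD(f)\ge C(\beta)\log\frac{e\log_2(1/\varepsilon)}{\alpha}.\tag{1.1}$$
The constant depends on $\beta$ only. The iterated logarithm is unavoidable for both densities considered in [12]. We also compute $D(f)$, up to absolute constants, for every $f\in\mathcal M$. For dense Laplace mixtures it is of order $\varepsilon^2\tau^3$, against $\varepsilon^2\tau^4$ in the Gaussian case, and $\Psi_\alpha$ can miss the resulting boundary by a power of $n$.

Several ingredients come from earlier work. We follow [12] in removing the mean by means of spacings and in combining several tests. Sums of log-spacings are classical [6]. The fact that convolution moves the quantiles of a log-concave law apart is due to Lewis and Thompson [13]; see also [11]. For location estimation, Compton and Valiant [5] and Wang and Gao [15] prove Hellinger-type guarantees over even log-concave densities. The paper [15] describes the distance between two translates through quantile gaps and, as we do, applies concentration inequalities to an exponential representation of the order statistics. We know of no earlier formula of this kind for the distance between a mixture and the whole translation family.

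Section 2 defines the test, and Section 3 states the lower and upper bounds. Sections 4 and 5 apply them to dense and sparse mixtures. Section 6 contains the proofs, which use four lemmas proved in the Appendix. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. We have not tried to optimize them.

## 2. The testing procedure

### 2.1. A test based on log-spacings

From now on $\phi$ is even and log-concave, and it is set to zero at the endpoints of its support. Let $\Phi$ be its distribution function and $\bar\Phi=1-\Phi$, which is log-concave. Define
$$I(u)=\phi(\Phi^{-1}(u))\quad(0<u<1),\qquad I(0)=I(1)=0.$$
Then $\phi=I\circ\Phi$ and $I(u)=I(1-u)$. The function $I$ is concave, because $I'=(\log\phi)'\circ\Phi^{-1}$; see [2].

Let $f\in\mathcal M$ have distribution function $F$ and quantile function $Q_f$. By Jensen's inequality, $f(x)=\mathbb E\,I(\Phi(x-\theta))\le I(F(x))$. Hence the *gap*
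$$g_f(u)=1-\frac{f(Q_f(u))}{I(u)}$$
takes values in $[0,1]$. It measures how much mixing stretches the spacings of rank close to $nu$. We set
$$\Delta(f)=\int_0^1g_f(u)^2\,du=\int_{\{0<F<1\}}\Big(1-\frac{f}{I\circ F}\Big)^2f\,dx.\tag{2.1}$$

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics and $m=\lfloor n/2\rfloor$. For $w\in[0,1]^m$, put
$$T_w=\sum_{i=1}^{n-1}w_{\min(i,n-i)}\log\big(X_{(i+1)}-X_{(i)}\big).$$
Under $H_0$ the law of $T_w$ does not depend on $\mu$. Let $q_{\alpha,w}$ be its $(1-\alpha)$-quantile.

Write $\bar u=\min(u,1-u)$. To a mixture $f$ we attach the weights
$$w_i(f)=\sup_{0<u<1}g_f(u)\exp\big(-|\sqrt i-\sqrt{n\bar u}|\big),\qquad 1\le i\le m.$$
Let $f_{\varepsilon,\tau}=(1-\varepsilon)\phi+\varepsilon\phi(\cdot-\tau)$. For integers $1\le j,l\le\lceil\log_2n\rceil$, define
$$w^{j,l}_i=\sup\big\{w_i(f_{\varepsilon,\tau}):\ 2^{-j-1}\le\varepsilon\le2^{-j},\ \tau>0,\ n\Delta(f_{\varepsilon,\tau})\le2^l\big\},$$
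with $\sup\emptyset=0$. Let $\mathbf 1=(1,\dots,1)$. Our test $\Lambda_\alpha$ equals $1$, and rejects $H_0$, when
$$T_{\mathbf 1}>q_{\alpha/2,\mathbf 1}\qquad\text{or}\qquad T_{w^{j,l}}>q_{\alpha/(8j^2l^2),\,w^{j,l}}\ \text{ for some }(j,l).$$
It depends only on $\phi$, $n$ and $\alpha$.

### 2.2. First and second kind errors

Since $\sum_{j,l\ge1}(jl)^{-2}<4$, the test $\Lambda_\alpha$ has level $\alpha$ for every $n$. Its second kind error is at most that of any of its components. To bound that error at a given alternative, it is therefore enough to find one suitable weight vector in the collection. Theorem 6.1 gives a criterion for this.

## 3. Separation conditions for log-concave mixtures

Throughout, $\alpha,\beta\in(0,1)$.

### 3.1. Lower bound

**Theorem 3.1.** *There are absolute constants $c,C$ such that, for every even log-concave $\phi$ and every $f\in\mathcal M$,*
$$c\,\Delta(f)\le D(f)\le C\,\Delta(f).$$
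*Consequently, every level-$\alpha$ test has power at most $\alpha+\sqrt{2Cn\Delta(f)}$ at $f$.*

### 3.2. Upper bounds

If the alternative is known up to translation, one log-spacing statistic matches this lower bound, whatever the mixing distribution.

**Proposition 3.1.** *If $f\in\mathcal M$ and $n\Delta(f)\ge C(\beta)\log(e/\alpha)$, then $\mathbb P_f(T_{w(f)}\le q_{\alpha,w(f)})\le\beta$.*

The main theorem removes all knowledge of $(\varepsilon,\mu_1,\mu_2)$.

**Theorem 3.2.** *There is a constant $C(\beta)$, depending only on $\beta$, with the following property. For every even log-concave $\phi$, every $n\ge2$ and every $f\in\mathcal F_1$ such that*
$$n\Delta(f)\ge C(\beta)\log\frac{e\log_2(1/\varepsilon)}{\alpha},\tag{3.1}$$
*we have $\mathbb P_f(\Lambda_\alpha=0)\le\beta$. The same holds with $\log_2n$ in place of $\log_2(1/\varepsilon)$.*

**Comments.** By Theorem 3.1, $\Delta$ may be replaced by $D$, which gives (1.1). The lower bound holds at each alternative separately. So, for fixed $\alpha+\beta<1$, the test $\Lambda_\alpha$ is optimal at every $f\in\mathcal F_1$ up to a factor of order $1+\log\log_2(1/\varepsilon)$ in the sample size. This factor is bounded when $\varepsilon$ stays away from $0$.

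### 3.3. The price of adaptation

**Theorem 3.3.** *Let $\alpha+\beta<1$. The following statements hold with an absolute constant $c>0$.*

1. *Let $\phi(x)=\frac12e^{-|x|}$, and let $k$ be an integer with $k_0(\alpha,\beta)\le k\le\frac13\log_2n$. Every level-$\alpha$ test has second kind error greater than $\beta$ at some $f\in\mathcal F_1$ with $\tau\le1$, $\varepsilon\ge2^{-k}$ and $n\Delta(f)\ge c\log k$.*
2. *Let $\phi$ be standard Gaussian and $n\ge n_0(\alpha,\beta)$. Every level-$\alpha$ test has second kind error greater than $\beta$ at some $f\in\mathcal F_1$ with $n\Delta(f)\ge c\log\log n$.*

For these two densities, the minimax separation rate over the whole of $\mathcal F_1$, measured by $D$, is therefore of exact order $\log\log(n)/n$. We do not claim that the iterated logarithm is needed for every $\phi$.

## 4. Dense mixtures

### 4.1. Upper bound for a bounded difference of the means

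**Proposition 4.1.** *Let $f\in\mathcal F_1$ with $\tau\le M$. Then $\mathbb P_f(\Lambda_\alpha=0)\le\beta$ whenever*
$$\varepsilon(1-\varepsilon)\tau^2\ge C(\phi,\beta)\max(1,M^2)\sqrt{\frac{\log(e/\alpha)}{n}}.$$

Compared with [12, Theorem 3.2], there is no factor $\sqrt{\log\log n}$, no condition linking $n$ and $M$, and no Gaussian assumption. The test does not use $M$.

### 4.2. Explicit separation conditions

**Proposition 4.2.** *Let $\phi(x)\propto\exp(-|x|^\gamma/\gamma)$ with $\gamma\ge1$, and let $f\in\mathcal F_1$ with $\tau\le1$. Then $c(\gamma)\le\Delta(f)/(\varepsilon^2\omega_\gamma(\tau))\le C(\gamma)$, where*
$$\omega_\gamma(\tau)=\begin{cases}\tau^{2\gamma+1},&1\le\gamma<3/2,\\ \tau^4\log(e/\tau),&\gamma=3/2,\\ \tau^4,&\gamma>3/2.\end{cases}$$
*If $\phi$ is uniform on $(-\frac12,\frac12)$, then $\Delta(f)=\varepsilon(1-\varepsilon)\min(\tau,1)$ for all $f\in\mathcal F_1$.*

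### 4.3. An asymptotic study

The next statement is immediate from Theorems 3.1 and 3.2 and Proposition 4.2.

**Corollary 4.1.** *Let $\phi(x)\propto\exp(-|x|^\gamma/\gamma)$ with $\gamma\ge1$. Let $\varepsilon\sim n^{-\delta}$ and $\tau\sim n^{-r}$, with $0<\delta<\frac12$ and $r>0$. Put*
$$r^*(\delta)=\frac{1-2\delta}{\min(4,\,2\gamma+1)}.$$
*If $r<r^*(\delta)$, the power of $\Lambda_\alpha$ tends to $1$. If $r>r^*(\delta)$, every level-$\alpha$ test has power at most $\alpha+o(1)$. For the uniform density the same holds with $r^*(\delta)=1-\delta$.*

The case $\gamma=2$ is [12, Corollary 3.1]. For the Laplace density the boundary is $(1-2\delta)/3$. We check in Section 6.5 that, along $n=3\cdot2^j$, the test $\Psi_\alpha$ is then powerless as soon as $r>(1-2\delta)/4$.

## 5. Sparse mixtures

In the sparse regime, we compare $\Lambda_\alpha$ with the likelihood ratio test that knows all the parameters, including the null mean. That test needs $nh^2(f,\phi(\cdot-\mu_1))$ to be bounded away from zero.

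**Corollary 5.1.** *Assume in addition that $\phi$ is absolutely continuous with finite Fisher information. Let $f\in\mathcal F_1$ with $\varepsilon\le n^{-1/2}$. Then $\mathbb P_f(\Lambda_\alpha=0)\le\beta$ whenever*
$$n\,h^2\big(f,\phi(\cdot-\mu_1)\big)\ge C(\phi,\beta)\log\frac{e\log_2(1/\varepsilon)}{\alpha}.$$
*In particular, let $\varepsilon\sim n^{-\delta}$ with $\frac12<\delta<1$, and let $0<r<1$. The power of $\Lambda_\alpha$ tends to $1$ in the following cases:*

- *$\phi$ is Gaussian, $\tau\sim\sqrt{2r\log n}$, and $r>\delta-\frac12$ if $\delta<\frac34$, or $r>(1-\sqrt{1-\delta})^2$ if $\delta\ge\frac34$;*
- *$\phi$ is Laplace, $\tau\sim r\log n$, and $r>2\delta-1$.*

These two cases are the regions of [12, Theorems 4.1 and 4.2]. In them $nh^2$ grows like a power of $n$, whereas the corollary needs only a multiple of $\log\log n$.

## 6. Proofs

### 6.1. A preliminary result

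Let $I'$ be the right derivative of $I$, and let $\kappa=-I''$, a nonnegative measure on $(0,1)$. Since $I$ is concave and nonnegative, for $0<u<1$ and $0\le t\le1$,
$$-\frac{I(u)}{1-u}\le I'(u)\le\frac{I(u)}u,\qquad|I(t)-I(u)|\le I(u)\frac{|t-u|}{\bar u}.\tag{6.1}$$
The function $B_u(t)=I(u)+I'(u)(t-u)-I(t)$ is nonnegative. It is nonincreasing on $[0,u]$ and nondecreasing on $[u,1]$.

For $f\in\mathcal M$, the random variable $V_u=\Phi(Q_f(u)-\theta)$ is nondecreasing in $u$ and has mean $u$. Thus
$$I(u)g_f(u)=I(u)-\mathbb EI(V_u)=\mathbb EB_u(V_u).\tag{6.2}$$
Any other solution of $F(x)=u$ gives the same $V_u$ almost surely, because two ordered variables with equal means coincide. Hence reflecting $f$ changes $g_f(u)$ into $g_f(1-u)$. In particular, $w(f)$ and $\Delta(f)$ are invariant under translation and reflection.

We write $\|w\|$ for the Euclidean norm.

**Theorem 6.1.** *Let $f\in\mathcal M$, $w\in[0,1]^m$ and $L=\log(e/\alpha)$. Let $R:(0,1)\to[0,1]$ be measurable, with $w_i\ge R(u)\exp(-|\sqrt i-\sqrt{n\bar u}|)$ for all $i$ and $u$. If*
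$$n\int_0^1g_fR\ \ge\ C(\beta)\big(\|w\|\sqrt L+L\big),$$
*then $\mathbb P_f(T_w\le q_{\alpha,w})\le\beta$.*

### 6.2. Proofs of Theorem 6.1 and Proposition 3.1

Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of a uniform sample. Realize the alternative as $Q_f(U_{(i)})$ and the null as $\Phi^{-1}(U_{(i)})$. Denote the respective spacings by $S_i$ and $S_i^0$, and the statistics by $T_w$ and $T_w^0$. A change of variables gives
$$S_i^0=\int_{U_{(i)}}^{U_{(i+1)}}\frac{du}{I},\qquad S_i\ge\int_{U_{(i)}}^{U_{(i+1)}}\frac{du}{(1-g_f)I}.$$
By Jensen's inequality and the bound $-\log(1-g_f)\ge g_f$,
$$\log\frac{S_i}{S_i^0}\ge\frac1{S_i^0}\int_{U_{(i)}}^{U_{(i+1)}}\frac{g_f}{I}\,du\ \ge0.\tag{6.3}$$

Choose $K=K(\beta)$ with $K^{-2}+2e^{-K}\le\beta/4$. For $\bar u\ge2K/n$, let $N_u$ be the number of uniform points in $[0,u]$. Let $G_u$ be the event that $|N_u-nu|\le K\sqrt{n\bar u}$ and that each of $(u-K/n,u)$ and $(u,u+K/n)$ contains a uniform point. Chebyshev's inequality and the bound $(1-K/n)^n\le e^{-K}$ give $\mathbb P(G_u^c)\le\beta/4$.

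On $G_u$ we have $1\le N_u\le n-1$, and (6.1) gives $S^0_{N_u}\le4K/(nI(u))$. Moreover, $i=\min(N_u,n-N_u)$ satisfies $|i-n\bar u|\le K\sqrt{n\bar u}$. So $|\sqrt i-\sqrt{n\bar u}|\le K$ and $w_i\ge e^{-K}R(u)$. Summing (6.3) with the weights, we get
$$T_w-T_w^0\ge\frac{ne^{-K}}{4K}\int_{\{\bar u\ge2K/n\}}g_f(u)R(u)\,1_{G_u}\,du.$$
Apply Markov's inequality to the same integral with $G_u^c$ in place of $G_u$. With probability at least $1-\beta/2$,
$$T_w-T_w^0\ge\frac{e^{-K}}{8K}\Big(n\int_0^1g_fR-4K\Big).$$

The hypothesis forces $n\ge C(\beta)L$. Hence Lemma A.4 applies both with $L$ and with $L_\beta=\log(2e/\beta)$. It gives $q_{\alpha,w}\le c_w+C(\|w\|\sqrt L+L)$. It also gives $T_w^0\ge c_w-CL_\beta(\|w\|+1)$ with probability at least $1-\beta/2$. If $C(\beta)$ is large enough, then $T_w>q_{\alpha,w}$ with probability at least $1-\beta$. This proves Theorem 6.1.

For Proposition 3.1, take $R=g_f$ and $w=w(f)$, and use the bound $\|w(f)\|^2\le C(1+n\Delta(f))$ of Lemma A.2. ∎

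### 6.3. Proof of Theorem 3.1

The total variation distance between the laws of two $n$-samples is at most $\sqrt{2n}\,h$. So every level-$\alpha$ test has power at most $\alpha+\sqrt{2nD(f)}$ at $f$.

If $\Delta(f)>0$, apply Proposition 3.1 with $\alpha=\beta=\frac14$ and $n=\lceil C/\Delta(f)\rceil$. This gives $D(f)\ge1/(8n)\ge c\Delta(f)$. It remains to prove $D\le C\Delta$.

**Reduction and notation.** We may assume that $\phi$ is smooth and positive. Indeed, convolve $\phi$ with a centered Gaussian density whose variance tends to $0$, keeping the law of $\theta$ fixed. Evenness and log-concavity are preserved. The densities $\phi$ and $f$ converge in $L^1$ and almost everywhere, $F$ converges uniformly, and $I$ converges locally uniformly on $(0,1)$. Hence $D$ converges. So does $\Delta$, by (2.1) and dominated convergence.

Translate $f$ so that its median is $0$. We shall show that $h^2(f,\phi)\le C\Delta$. For $0<p\le\frac12$, put $y=\Phi^{-1}(1-p)$ and
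$$g_+(p)=g_f(1-p),\qquad g_-(p)=g_f(p),\qquad\rho=g_++g_-,$$
$$d_+(p)=Q_f(1-p)-y,\qquad d_-(p)=-Q_f(p)-y.$$
Then $\int_0^{1/2}\rho^2\le2\Delta$. Also $d_\pm(\frac12)=0$ and $d_\pm'=-g_\pm/((1-g_\pm)I)$, so $d_\pm$ are nonnegative and nonincreasing. Define
$$d=\frac{d_++d_-}2,\qquad v(p)=\bar\Phi(y+d),\qquad W=p-v,\qquad z=\frac Wp,\qquad Z=\int_0^{1/2}z^2.$$
The function $z=1-\bar\Phi(y+d)/\bar\Phi(y)$ takes values in $[0,1]$. It is nonincreasing in $p$, because $y$ and $d$ are nonincreasing and $\bar\Phi$ is log-concave.

Finally, let $p_*$ be the supremum of the $p\le\frac12$ at which $\max(g_+,g_-)\ge\frac12$, with $p_*=0$ if there are none.

**Step 1: $p_*\le C\Delta$.** Suppose that $g_f(u)\ge\frac12$, and let $0<t<\bar u/24$. By (6.1), $I$ differs from $I(u)$ by at most $I(u)/24$ on $[u-t,u+t]$. Lemma A.1 gives
$$\tfrac12\le\tfrac{25}{24}\big(g_f(u-t)+g_f(u+t)\big)+\tfrac14.$$
So $g_f(u-t)^2+g_f(u+t)^2\ge1/50$. Integrating in $t$ yields $\bar u\le1200\Delta$.

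**Step 2: $h^2(f,\phi)\le2p_*+\Delta+16Z$.** Since $v(p)\le p$, we have $d(v(p))\ge d(p)$, and therefore $v(v(p))\le\bar\Phi(y+2d(p))$. As $d_\pm\le2d$,
$$1-\frac{\bar\Phi(y+d_\pm)}p\le\min\{1,\ z(p)+z(v(p))\}\le2z(p/2).\tag{6.4}$$
For the last inequality, note that either $v(p)\ge p/2$ or $z(p)>\frac12$.

The half-line where $1-F\le p_*$ has mass at most $p_*$ under both $f$ and $\phi$. It contributes at most $2p_*$ to $\int(\sqrt f-\sqrt\phi)^2$.

Any other $x>0$ equals $y+d_+(p)$ with $p=1-F(x)>p_*$. There $f(x)=(1-g_+)I(p)$, with $g_+<\frac12$. By concavity of $I$ and (6.4), the ratio $\phi(x)/I(p)=I(\bar\Phi(x))/I(p)$ lies between $1-2z(p/2)$ and $1$. Since $|\sqrt{1-a}-\sqrt{1-b}|\le\max(a,b)$ for $a,b\in[0,1]$,
$$\big(\sqrt{f(x)}-\sqrt{\phi(x)}\big)^2\le2\big(g_+(p)^2+4z(p/2)^2\big)f(x).$$
Integrating, and treating $x<0$ in the same way, proves the claim.

**Step 3: two consequences of the mixture structure.** We prove that
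$$B_p(v(p))\le I(p)\rho(p)\qquad\text{and}\qquad\int_0^{1/2}\frac{W^2}{I}\,d\kappa\le8\int_0^{1/2}\rho z\,dp.\tag{6.5}$$

Put $V_p^+=\bar\Phi(y+d_+-\theta)$ and $V_p^-=\bar\Phi(y+d_-+\theta)$. These variables are $1-V_{1-p}$ and $V_p$, so both have mean $p$. By (6.2) and the symmetry of $I$,
$$I(p)\rho(p)=\mathbb E\big[B_p(V_p^+)+B_p(V_p^-)\big].\tag{6.6}$$
The two arguments of $\bar\Phi$ have midpoint $y+d$, whatever the value of $\theta$. Log-concavity therefore gives
$$V_p^+V_p^-\le v(p)^2.\tag{6.7}$$
So one of the two variables is at most $v(p)$. As $B_p$ is nonincreasing on $[0,p]$, the first inequality in (6.5) follows.

Next, let $\chi(a)=(a-1)_+^2/a$, and let $a\ge a'$ be the two numbers $V_p^\pm/p$. By (6.7), $aa'\le(1-z)^2$. We claim that
$$a+a'-2\le2\chi(a)-z/2.$$
If $a\le1$, this follows from $a'\le1-z$. If $a>1$, then $a'\le(1-z)/a$, so $a+a'-2\le\chi(a)-z/a$. This suffices when $a\le2$. When $a>2$, we use in addition $\chi(a)\ge\frac12\ge z/2$. Since $\mathbb E(a+a')=2$, the claim gives
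$$z(p)\le4\sum_\pm\mathbb E\,\chi(V_p^\pm/p).\tag{6.8}$$

Now fix $p\le t\le\frac12$, and put $Y_p=V_p^+/p$. Both $Y_t$ and, by log-concavity of $\bar\Phi$, the ratio $Y_p/Y_t$ are nondecreasing functions of $\theta$. As $\mathbb EY_p=\mathbb EY_t$, the difference $Y_p-Y_t$ has nonnegative expectation on every upper half-line in $\theta$. Hence, for every real $b$,
$$\mathbb E(Y_t-b)_+\le\mathbb E\big[(Y_p-b)1_{\{Y_t>b\}}\big]\le\mathbb E(Y_p-b)_+.$$
Take $b=t/p$, multiply by $p$ and integrate:
$$\int_0^t\mathbb E(V_p^+-t)_+\,dp\ge\mathbb E\int_0^t(pY_t-t)_+\,dp=\frac{t^2}2\,\mathbb E\chi(Y_t).$$
The same holds for $V^-$, with $-\theta$ in place of $\theta$. By (6.8),
$$\int_0^t\sum_\pm\mathbb E(V_p^\pm-t)_+\,dp\ge\frac{t^2z(t)}8.$$

Finally, $B_p(x)\ge\int_p^{1/2}(x-t)_+\,\kappa(dt)$ for all $x\in[0,1]$, and $z/I$ is nonincreasing on $(0,\frac12]$. By (6.6) and Fubini's theorem,
$$\int_0^{1/2}\rho z\,dp\ge\int_0^{1/2}\frac{z(t)}{I(t)}\Big[\int_0^t\sum_\pm\mathbb E(V_p^\pm-t)_+\,dp\Big]\kappa(dt)\ge\frac18\int_0^{1/2}\frac{W^2}I\,d\kappa.$$
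This proves (6.5).

**Step 4: $Z\le C\Delta$.** If $p_*=\frac12$, this follows from Step 1. Otherwise, differentiation on $(p_*,\frac12)$ gives
$$v'=\frac{I(v)}{I(p)}(1+\eta),\qquad\text{where}\quad 0\le\eta=\frac12\sum_\pm\frac{g_\pm}{1-g_\pm}\le\rho.$$
Put $s=WI'/I$. Since $1-I(v)/I(p)=s+B_p(v)/I(p)$,
$$W'-s=\frac{B_p(v)}{I(p)}-\eta\,\frac{I(v)}{I(p)}.$$
By (6.5), the right side is a difference of two numbers in $[0,\rho]$. Thus $|W'-s|\le\rho$.

We now use the identity
$$\Big(\frac{W^2I'}{I}\Big)'=W'^2-(W'-s)^2+\frac{W^2I''}{I}.$$
The function $W^2I'/I$ is nonnegative and vanishes at $\frac12$. So, for $p_*<p_0<\frac12$, the identity and (6.5) give
$$\int_{p_0}^{1/2}W'^2\le\int_0^{1/2}\rho^2+8\int_0^{1/2}\rho z\le2\Delta+8\sqrt{2\Delta Z}.$$

As in Hardy's inequality, $(W^2/p)'=2zW'-z^2\le2W'^2-z^2/2$. Integrating, we get $\int_{p_0}^{1/2}z^2\le2p_0+4\int_{p_0}^{1/2}W'^2$. Add $\int_0^{p_0}z^2\le p_0$ and let $p_0\downarrow p_*$:
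$$Z\le3p_*+8\Delta+32\sqrt{2\Delta Z}.$$
Since $Z$ is finite, Step 1 gives $Z\le C\Delta$. Step 2 then completes the proof. ∎

### 6.4. Proofs of Theorem 3.2 and Proposition 4.1

Write $\Delta=\Delta(f)$. By Theorem 3.1, $c\Delta\le h^2(f,\phi(\cdot-\mu_1))\le\varepsilon$. Either version of the hypothesis gives $n\Delta\ge C(\beta)$, and hence $\varepsilon\ge1/n$ if $C(\beta)$ is large. It is therefore enough to treat (3.1).

Let $j=\lfloor\log_2(1/\varepsilon)\rfloor$, and let $l$ be the least positive integer with $n\Delta\le2^l$. Both belong to $\{1,\dots,\lceil\log_2n\rceil\}$, and $2^l\le2n\Delta$. By definition, $w^{j,l}\ge w(f)$ coordinatewise. By Lemma A.3, $\|w^{j,l}\|^2\le Cn\Delta$.

Apply Theorem 6.1 with $w=w^{j,l}$, $R=g_f$ and level $\alpha/(8j^2l^2)$. Its hypothesis holds once
$$n\Delta\ge C'(\beta)\log\frac{8ej^2l^2}\alpha.$$
Since $\log l\le C\sqrt{n\Delta}$, this follows from (3.1) when $C(\beta)$ is large enough. Theorem 3.2 is proved.

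For Proposition 4.1, apply Theorem 6.1 with $w=\mathbf 1$, $R=1$ and level $\alpha/2$. It suffices that $\int g_f\ge C(\beta)\sqrt{\log(e/\alpha)/n}$, since this condition also forces $\log(2e/\alpha)\le n$. As $I\le\phi(0)$,
$$\phi(0)\int_0^1g_f\ge\int_0^1Ig_f=\int\phi^2-\int f^2=\varepsilon(1-\varepsilon)\,\|\phi-\phi(\cdot-\tau)\|_2^2.$$
The last squared norm is positive and continuous in $\tau>0$, and it has a positive limit at infinity. Its ratio to $\tau^2$ has a positive lower limit at $0$, by Plancherel's identity and Fatou's lemma. It is thus at least $c(\phi)\min(\tau^2,1)\ge c(\phi)\tau^2/\max(1,M^2)$. ∎

### 6.5. Proof of Proposition 4.2

In the uniform case, $I=1$ on $(0,1)$. The density $f$ equals $1-\varepsilon$ on one interval of length $\min(\tau,1)$ and $\varepsilon$ on another. Elsewhere it is $0$ or $1$. The formula follows from (2.1).

In the remaining cases, constants may depend on $\gamma$. Let
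$$\psi(x)=-(\log\phi)'(x)=\operatorname{sign}(x)|x|^{\gamma-1},\qquad\Omega(x,t)=\psi(x+t)-\psi(x-t).$$
For $|x|\le2t$ we have $\Omega\le Ct^{\gamma-1}$, and for $|x|<t$ we have $\Omega\ge ct^{\gamma-1}$. For $|x|>2t$, $\Omega$ is of order $(\gamma-1)t|x|^{\gamma-2}$. Therefore
$$c\,\omega_\gamma(t)\le t^2\int_{-1}^1\Omega(x,t)^2\,dx\le C\omega_\gamma(t),\qquad0<t\le1.\tag{6.9}$$

*Upper bound.* Center $f$, so that $\mathbb E\theta=0$, $|\theta|\le\tau$ and $\mathbb E|\theta|\le2\varepsilon\tau$. We have $\phi''=(\psi^2-\psi')\phi$ as measures. Taylor's formula gives, for almost every $x$,
$$|f(x)-\phi(x)|\le C\varepsilon\tau\big[\tau(1+|x|)^{2\gamma-2}+\Omega(x,\tau)\big]\max_{|t|\le1}\phi(x+t).\tag{6.10}$$
Also $\max_{|t|\le1}\phi(x+t)^2/\phi(x)\le Ce^{-|x|^\gamma/(2\gamma)}$, and $\Omega(x,\tau)\le C\tau(1+|x|)^\gamma$ for $|x|>1$. With (6.9), this gives $D(f)\le\int(f-\phi)^2/\phi\le C\varepsilon^2\omega_\gamma(\tau)$. Theorem 3.1 transfers the bound to $\Delta(f)$.

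*Lower bound.* Take $f=f_{\varepsilon,\tau}$. For $|x|\le2$, let $u=F(x)$ and $y=\Phi^{-1}(u)\in[x-\tau,x]$. Then
$$\Phi(y)-\Phi(x-\tau)=(1-\varepsilon)\big(\Phi(x)-\Phi(x-\tau)\big).$$
Since $\phi$ is bounded above and away from zero on $[-3,3]$, we get $y\ge x-\tau+3c_0\tau$ for some $c_0(\gamma)\in(0,\frac13]$. By (6.2), for almost every such $x$,
$$I(u)g_f(u)\ge\varepsilon B_u(\Phi(x-\tau))=\varepsilon\int_{x-\tau}^y\big(\psi(y)-\psi(t)\big)\phi(t)\,dt\ge c\varepsilon\tau\,\Omega(x-\tau+2c_0\tau,\,c_0\tau).$$
The last step keeps only $t\le x-\tau+c_0\tau$. Square, integrate against $f$ over $[-2,2]$, and use (6.9). This gives $\Delta(f)\ge c\varepsilon^2\omega_\gamma(\tau)$. ∎

**Remark.** We justify the assertion on $\Psi_\alpha$ made after Corollary 4.1. For the Laplace density, (6.10) implies
$$|f(x)/\phi(x)-1|\le C\varepsilon\tau\big(\tau+1_{\{|x|\le\tau\}}\big).\tag{6.11}$$
If $n=3\cdot2^j$, then $\Psi_\alpha$ uses only the $n/3$ smallest and the $n/3$ largest observations. Replace every observation in $[-\frac14,\frac14]$ by $0$. Since $\Phi(-\frac14)>\frac13$, this leaves $\Psi_\alpha$ unchanged with probability tending to $1$, under both $\phi$ and the centered $f$. By (6.11), for $\tau<\frac14$, the $\chi^2$ divergence between the two laws of one modified observation is $O(\varepsilon^2\tau^4)$. The power of $\Psi_\alpha$ is thus at most $\alpha+o(1)$ when $n\varepsilon^2\tau^4\to0$.

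### 6.6. Proof of Corollary 5.1

Take $f=f_{\varepsilon,\tau}$ and write $\phi_\mu=\phi(\cdot-\mu)$. Finite Fisher information gives $h(\phi,\phi_\mu)\le C(\phi)\min(|\mu|,1)$. The total variation distance between $\phi$ and $\phi_\mu$ equals $2\Phi(|\mu|/2)-1\ge c(\phi)\min(|\mu|,1)$. By the triangle inequality, it is also at most $\varepsilon+\sqrt2\,h(f,\phi_\mu)$. Insert these bounds in $h(f,\phi)\le h(f,\phi_\mu)+h(\phi_\mu,\phi)$ and minimize over $\mu$:
$$h^2(f,\phi)\le C(\phi)\big(D(f)+\varepsilon^2\big).\tag{6.12}$$
Since $n\varepsilon^2\le1$, Theorems 3.1 and 3.2 give the first assertion.

For the examples, fix $t$ and put $a=\varepsilon(\bar\Phi(t-\tau)-\bar\Phi(t))$ and $b=\bar\Phi(t)$. The event $\{X_1>t\}$ shows that
$$h^2(f,\phi)\ge\tfrac12\big(\sqrt{a+b}-\sqrt b\big)^2\ge\tfrac1{16}\min(a,a^2/b).$$

- In the Gaussian case with $r\le\frac14$, take $t=2\tau$. Then $na=n^{1-\delta-r+o(1)}$ and $na^2/b=n^{1-2\delta+2r+o(1)}$.
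- In the Gaussian case with $r>\frac14$, take $t=\sqrt{2\log n}$. Then $na=n^{1-\delta-(1-\sqrt r)^2+o(1)}$ and $nb\le1$.
- In the Laplace case, take $t=\tau$. Then $na=n^{1-\delta+o(1)}$ and $na^2/b=n^{1-2\delta+r+o(1)}$.

Under the stated conditions, $nh^2(f,\phi)$ exceeds a positive power of $n$ in each case. ∎

### 6.7. Proof of Theorem 3.3

We use the standard second moment method. Let $f_j=(1+s_j)\phi$ be alternatives indexed by $k$ consecutive integers. Suppose that
$$n\int s_is_j\phi\le\tfrac12\,2^{-|i-j|/3}\log k.\tag{6.13}$$
We have $e^{tx}\le1+te^x$ for $0\le t\le1$, and $\sum_{j\in\mathbb Z}2^{-|j|/3}<9$. So the average of the $k$ likelihood ratios has second moment under $\phi$ at most
$$\frac1{k^2}\sum_{i,j}\exp\Big(n\int s_is_j\phi\Big)\le1+\frac9{\sqrt k}.$$
A level-$\alpha$ test then has average power at most $\alpha+3k^{-1/4}$. This is less than $1-\beta$ for $k\ge k_0(\alpha,\beta)$. Below, $A=c_1\log k$, where $c_1\le\frac12$ is a small absolute constant.

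*The Laplace case.* For $1\le j\le k$, let $f_j$ be the centered mixture with $\varepsilon_j=2^{-j}$ and $n\varepsilon_j^2\tau_j^3=A$. Since $n\ge8^k$, we have $\tau_j\le1$. Proposition 4.2 gives $n\Delta(f_j)\ge cA$. By (6.11),
$$n\int s_is_j\phi\le Cn\varepsilon_i\varepsilon_j\tau_i\tau_j\min(\tau_i,\tau_j)=CA\,2^{-|i-j|/3}.$$
So (6.13) holds if $c_1$ is small enough.

*The Gaussian case.* Let $k=\lfloor\sqrt{\log n}/5\rfloor$. For $k<j\le2k$, take $f_j=f_{\varepsilon_j,j}$ with $n\varepsilon_j^2e^{j^2}=A$. Then
$$n\int s_is_j\phi=n\varepsilon_i\varepsilon_j(e^{ij}-1)\le Ae^{-(i-j)^2/2},$$
which gives (6.13).

For large $n$ and $j\le x\le2j$, we have $\frac12\varepsilon_je^{jx-j^2/2}\le s_j(x)\le\sqrt{A/n}\,e^{j^2}\le1$. Hence
$$nh^2(f_j,\phi)\ge cn\int_j^{2j}s_j^2\phi\ge cA.$$
As $n\varepsilon_j^2\le Ae^{-k^2}$, inequality (6.12) and Theorem 3.1 give $n\Delta(f_j)\ge cA\ge c'\log\log n$ for large $n$. ∎

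## Appendix: Lemmas for the upper and lower bounds

**Lemma A.1.** *Let $f\in\mathcal M$, $J=Ig_f$ and $0<u_1<u<u_2<1$. Let $H$ be the largest difference between $I$ and its chord on $[u_1,u_2]$. Then*
$$J(u)\le J(u_1)+J(u_2)+3H.$$
*Moreover, $H$ is at most the oscillation of $I$ on $[u_1,u_2]$, and at most $(u_2-u_1)\,\kappa((u_1,u_2))$.*

*Proof.* The bounds on $H$ follow from concavity. Let $\ell$ be the affine function that agrees with $I$ at $u_1$ and $u_2$. Write $I=\ell+a_0-a_1-a_2$, where
$$a_0=(I-\ell)1_{[u_1,u_2]},\qquad a_1=(\ell-I)1_{[0,u_1]},\qquad a_2=(\ell-I)1_{[u_2,1]}.$$
These three functions are nonnegative. Also $a_0\le H$, $a_1$ is nonincreasing and $a_2$ is nondecreasing. For $t\in[u_1,u_2]$, (6.2) gives
$$|J(t)-\mathbb Ea_1(V_t)-\mathbb Ea_2(V_t)|\le H.$$
Since $V_{u_1}\le V_u\le V_{u_2}$, we get $\mathbb Ea_i(V_u)\le\mathbb Ea_i(V_{u_i})\le J(u_i)+H$ for $i=1,2$. The result follows. ∎

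**Lemma A.2.** *For every $f\in\mathcal M$, $\|w(f)\|^2\le C(1+n\Delta(f))$.*

*Proof.* Since $\|w(f)\|^2\le n$, we may assume $n\ge200$. By reflection, it suffices to bound the vector $w'$ obtained by restricting the supremum in $w(f)$ to $u\le\frac12$.

For $k\ge0$, let $A_k=[k^2/n,(k+1)^2/n)$, and let $b_k$ be the supremum of $g_f$ on $A_k\cap(0,\frac12]$. If $\lfloor\sqrt i\rfloor=k'$, then $w_i'\le\sup_kb_ke^{1-|k-k'|}$. There are at most $2k'+1$ such indices $i$. Hence
$$\|w'\|^2\le C\sum_k(k+1)b_k^2\le C+C\sum_{2\le k\le\sqrt{n/2}}kb_k^2.$$

For $k$ in the last sum, $A_k^*=A_{k-1}\cup A_k\cup A_{k+1}$ lies in $(0,\frac34]$. Consider any interval $[a,a']\subset(0,\frac34]$ with $a'\le25a$. By (6.1), $I$ varies by a bounded factor on it, and $\kappa([a,a'])\le CI(a)/a$. Put
$$\kappa_k=\frac{k^2}{n}\cdot\frac{\kappa(A_k^*)}{I(k^2/n)}.$$
For $s\ge1$, the sets $A_k^*$ with $2^s\le k<2^{s+1}$ lie in one such interval, and each point belongs to at most three of them. So the sum of $\kappa_k$ over this range is at most $C$. It follows that $\sum_k\kappa_k^2/k\le C$.

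For $u_1\in A_{k-1}$ and $u_2\in A_{k+1}$, Lemma A.1 gives $b_k\le C(g_f(u_1)+g_f(u_2)+\kappa_k/k)$. Square and average over $u_1$ and $u_2$. Both intervals have length at least $k/n$, so
$$kb_k^2\le Cn\int_{A_k^*}g_f^2+C\frac{\kappa_k^2}k.$$
Summing over $k$ completes the proof. ∎

**Lemma A.3.** *For all $j$ and $l$, $\|w^{j,l}\|^2\le C2^l$.*

*Proof.* Let $\varepsilon_1=2^{-j-1}$ and $\varepsilon_2=2^{-j}$, and write $g_{\varepsilon,\tau}$ for the gap of $f_{\varepsilon,\tau}$. Fix $u$, let $x$ be the $u$-quantile of $f_{\varepsilon,\tau}$, and put $v_0=\Phi(x)$ and $v_1=\Phi(x-\tau)$. Then $v_1\le u\le v_0$, and
$$(1-\varepsilon)v_0+\varepsilon v_1=u,\qquad I(u)g_{\varepsilon,\tau}(u)=(1-\varepsilon)B_u(v_0)+\varepsilon B_u(v_1).$$
The quantile $x$ is nondecreasing in $\tau$ and in $\varepsilon$. We use three facts.

(i) *The gap $g_{\varepsilon,\tau}(u)$ is nondecreasing in $\tau$.* Indeed, $v_0$ is nondecreasing in $\tau$, so $v_1$ is nonincreasing. Both therefore move away from $u$.

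(ii) *If $\varepsilon_1\le\varepsilon\le\varepsilon_2$, then $g_{\varepsilon,\tau}\le2g_{\varepsilon_1,\tau}+2g_{\varepsilon_2,\tau}$.* Indeed, $v_0$ and $v_1$ are nondecreasing in $\varepsilon$. Hence
$$(1-\varepsilon)B_u(v_0(\varepsilon))\le2(1-\varepsilon_2)B_u(v_0(\varepsilon_2)),\qquad\varepsilon B_u(v_1(\varepsilon))\le2\varepsilon_1B_u(v_1(\varepsilon_1)).$$

(iii) *If $\varepsilon,\varepsilon'\in[\varepsilon_1,\varepsilon_2]$, then $\Delta(f_{\varepsilon',\tau})\le32\Delta(f_{\varepsilon,\tau})$.* At a fixed point of $\mathbb R$, each of $f$, $I\circ F$ and $I\circ F-f$ is a nonnegative concave function of $\varepsilon\in[0,1]$. Such a function varies by a factor at most $2$ on $[\varepsilon_1,\varepsilon_2]$, because $\varepsilon_2=2\varepsilon_1\le\frac12$. The integrand in (2.1) thus varies by a factor at most $2^5$.

Let $\mathcal T$ be the set of values of $\tau$ that occur in the definition of $w^{j,l}$. By (ii), coordinatewise,
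$$w^{j,l}\le2\sup_{\tau\in\mathcal T}w(f_{\varepsilon_1,\tau})+2\sup_{\tau\in\mathcal T}w(f_{\varepsilon_2,\tau}).$$
By (iii) and Lemma A.2, each vector under these suprema has squared norm at most $C2^l$. By (i), each supremum is the limit of a nondecreasing sequence of such vectors, so it satisfies the same bound. ∎

**Lemma A.4.** *For each $w\in[0,1]^m$ there is a number $c_w$ such that, for $1\le L\le n/24$,*
$$\mathbb P_{H_0}\big(|T_w-c_w|>C(\|w\|\sqrt L+L)\big)\le e^{-L}.$$

*Proof.* We use the following inequality of Bobkov and Ledoux [3]. Let $\xi_1,\dots,\xi_n$ be i.i.d., with a law on $\mathbb R$ that satisfies a Poincaré inequality. Let $\Gamma$ be a Lipschitz function with $\sum_j(\partial_j\Gamma)^2\le a^2$ and $\max_j|\partial_j\Gamma|\le b$ almost everywhere. Then, for $t>0$,
$$\mathbb P\big(|\Gamma(\xi)-\mathbb E\Gamma(\xi)|\ge t\big)\le2\exp\big(-c\min(t^2/a^2,\ t/b)\big),$$
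where $c$ depends only on the Poincaré constant. We take the standard logistic law, which satisfies a Poincaré inequality.

The variables $E_j=\log(1+e^{\xi_j})$ are standard exponential, and $dE_j/d\xi_j=1-e^{-E_j}\le\min(1,E_j)$. By Rényi's representation, we may write the uniform order statistics as $U_{(i)}=e^{-t_i}$, with $t_i=\sum_{j=i}^nE_j/j$.

Let $\lambda(t)=e^{-t}/I(\min(e^{-t},\frac34))$. By (6.1), $\log\lambda$ is $4$-Lipschitz on $[0,\infty)$. Define
$$\Gamma=\sum_{i=1}^mw_i\Big[\log\frac{E_i}i+\log\int_0^1\lambda\Big(t_{i+1}+\frac{sE_i}i\Big)ds\Big].$$
On the event $\{U_{(m+1)}\le\frac34\}$, the bracket is the logarithm of the $i$th null spacing. So $\Gamma$ equals the part of $T_w$ with $i\le m$. By Hoeffding's inequality, this event fails with probability at most $e^{-n/8}$.

Set $w_j=0$ for $j>m$. Then
$$\Big|\frac{\partial\Gamma}{\partial\xi_j}\Big|\le w_j+\frac4j\sum_{i\le j}w_i.$$
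We may thus take $b=5$ and, by Hardy's inequality for sequences, $a=9\|w\|$.

The part of $T_w$ with $i>m$ is handled in the same way after reflecting the sample. A union bound completes the proof, since $2e^{-n/8}\le e^{-L}/2$. ∎
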